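\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bsupp}{\operatorname{block-supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the sharp recovery condition for block orthogonal
multi-matching pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block orthogonal multi-matching pursuit (BOMMP) is a greedy algorithm that
selects $N$ blocks per iteration. Chen and Ge proved that it recovers every
block $K$-sparse signal if the block restricted isometry constant satisfies
$\delta_{NK+1}<1/\sqrt{K/N+1}$. We give a short, self-contained proof. Its main
step uses only the Cauchy--Schwarz inequality and one completed square: if an
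iteration finds no new correct block, then the correlation vector is far from
the current error, whereas restricted isometry keeps the two close. A single
reflection replaces the determinant computation in their proof of sharpness.
The argument also gives their theorem for the noise case, under a weaker
assumption on the nonzero blocks.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020)} 94A12, 65F20, 68W40

\section{Introduction}

In compressed sensing \cite{CRT,Do} one seeks a sparse signal $x\in\R^n$, given
the sensing matrix $A\in\R^{m\times n}$ and the measurements
\begin{equation}\label{model}
y=Ax+e,\qquad \|e\|_2\leq\varepsilon .
\end{equation}
The noiseless case is $\varepsilon=0$.

The signals studied here are block sparse \cite{EM,EKB}. Split $x$ into
consecutive blocks $x[1],\ldots,x[l]$ of lengths $d_1,\ldots,d_l$, not
necessarily equal, and split the columns of $A$ into $A[1],\ldots,A[l]$ in the
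same way. The signal is block $K$-sparse if the set
\[
T=\bsupp(x)=\{i: x[i]\neq0\}
\]
has at most $K$ elements. The block restricted isometry constant (block-RIC) of
order $p$, due to Eldar and Mishali \cite{EM}, is the least $\delta_p\geq0$ with
\begin{equation}\label{rip}
(1-\delta_p)\|v\|_2^2\leq\|Av\|_2^2\leq(1+\delta_p)\|v\|_2^2
\end{equation}
for every block $p$-sparse $v$. By definition it is nondecreasing in $p$.

The BOMMP algorithm of Xu and Qiu \cite{XQ} is recalled in Table 1, where a prime
denotes the transpose. It reduces to block orthogonal matching pursuit (BOMP)
\cite{EKB} when $N=1$, to generalized orthogonal matching pursuit (gOMP)
\cite{WKS} when all $d_i=1$, and to OMP when both hold. Chen and Ge \cite{CG}
proved that
\begin{equation}\label{cond}
\delta_{NK+1}<\frac{1}{\sqrt{\frac KN+1}}
\end{equation}
guarantees exact recovery in the noiseless case. They also showed that the first
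iteration can miss $T$ when equality holds, and they treated bounded noise.
Condition \eqref{cond} was obtained for OMP by Mo \cite{Mo}, for gOMP in
\cite{WZLT,CG0}, and for BOMP in \cite{WZLLT}.

All of these proofs follow Mo. They bound the gap between a correct and an
incorrect correlation from below by a multiple of
\[
\|A(u+th)\|_2^2-\|A(t^2u-th)\|_2^2,\qquad t=\pm\frac{\sqrt{S+1}-1}{\sqrt S},
\]
for a suitable $S>0$ and test vectors $u,h$, sometimes with a projected matrix
in place of $A$. They then apply \eqref{rip} to each term. The later analysis of
BOMP by Li and Wen \cite{LW}, which is related to \cite{LFL}, uses a similar
difference of squares with a free parameter.

The proof below needs no such identity, parameter or test vectors. It estimates
one quantity in two ways. Let $w$ be the current error, and let $c$ be the vector
of correlations with the residual, restricted to the correct and the selected
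blocks. In the noiseless case \eqref{rip} gives
\[
\|c-w\|_2\leq\delta_{NK+1}\|w\|_2 .
\]
If no new correct block is selected, then the rules of the algorithm alone give
\[
\|w\|_2\leq\sqrt{\tfrac KN+1}\;\|c-w\|_2 .
\]
Under \eqref{cond} the two inequalities force $w=0$. Noise only adds a term to
the first one, and the case of equality in the second one gives the example for
sharpness. In this way we obtain all five theorems of \cite{CG}.

The first inequality is standard, and comparing $c$ with $w$ is the method of
Foucart \cite{Fo} for hard thresholding pursuit. The closest earlier argument we
know is that of Song, Xia and Liu \cite[Lemma 6]{SXL} for subspace pursuit. They
combine this comparison with the orthogonality of the residual and show, in the
noiseless case, that the part of $x$ still missed after $K$ indices are added has
norm at most $\sqrt2\,\delta_{3K}\|w\|_2$. Our contribution is the observation
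that at an unsuccessful iteration these ingredients bound the whole of $w$, for
any $N$, with exactly the constant in \eqref{cond}. The counting of indices and
the treatment of the stopping rule are the usual ones \cite{WKS,CG}.

\begin{center}
\begin{minipage}{\textwidth}
\centering
TABLE 1\\[2pt]
The BOMMP algorithm\\[4pt]
\begin{tabular}{lp{0.76\textwidth}}
\hline
\textbf{Input} & $y$, $A$, $\varepsilon$, and integers $K\geq1$, $1\leq N\leq l$.\\
\textbf{Initialize} & $k=0$, $\Lambda^0=\varnothing$, $x^0=0$, $r^0=y$.\\
\hline
\textbf{While} & $\|r^k\|_2>\varepsilon$ and $k<K$, increase $k$ by one and set\\
 & $T^k=$ a set of $N$ indices $i$ with the largest $\|A'[i]r^{k-1}\|_2$;\\
 & $\Lambda^k=\Lambda^{k-1}\cup T^k$;\\
 & $x^k=$ a minimizer of $\|y-Au\|_2$ with $\bsupp(u)\subseteq\Lambda^k$;\\
 & $r^k=y-Ax^k$.\\
\textbf{Output} & $\hat x=x^k$.\\
\hline
\end{tabular}
\end{minipage}
\end{center}

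Ties may be broken in any way, and the restriction $N\leq\min\{K,m/K\}$ of
\cite{CG} is not needed.\footnote{Theorem numbers for \cite{CG} refer to the arXiv
version. Its table prints the loop bound as $\min\{K,m/K\}$, but its proofs allow
$K$ iterations, as we do. That many are needed already for $A=I$ and $N=1$.}
Section \ref{sec2} proves the two inequalities, and Section \ref{sec3} deduces
the theorems.

\section{Notations and lemmas}\label{sec2}

Let $\Gamma\subseteq\{1,\ldots,l\}$. We write $A_\Gamma$ for the submatrix made
of the blocks $A[i]$, $i\in\Gamma$. For $v\in\R^n$, the vector $v_\Gamma\in\R^n$
agrees with $v$ on the blocks in $\Gamma$ and is zero elsewhere.

From now on $x$ is block $K$-sparse with block support $T$. The error after $k$
iterations is $w^k=x-x^k$. We have
\begin{equation}\label{basic}
\bsupp(w^k)\subseteq T\cup\Lambda^k,\qquad r^k=Aw^k+e,\qquad
(A'r^k)_{\Lambda^k}=0,
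\end{equation}
the last relation being the normal equations for $x^k$.

Call the $(k+1)$-th iteration \emph{successful} if $T^{k+1}$ meets
$T\setminus\Lambda^k$. Such an iteration adds at least one new index from $T$ and
at most $N-1$ indices from outside $T$. Hence, if the first $k\geq0$ iterations
are successful,
\begin{equation}\label{count}
|T\setminus\Lambda^k|\leq K-k,\qquad |T\cup\Lambda^k|\leq K+(N-1)k\leq NK .
\end{equation}
If moreover $T\not\subseteq\Lambda^k$, then $k\leq K-1$, so any choice of the
next $N$ indices satisfies
\begin{equation}\label{count2}
|T\cup\Lambda^{k+1}|\leq K+(N-1)k+N\leq NK+1 .
\end{equation}

The first lemma is the block form of a standard estimate; see
\cite{Fo} or \cite[Lemmas 1 and 2]{SXL}.

\begin{lem}\label{near}
Let $T\cup\Lambda^k\subseteq\Gamma$ and $|\Gamma|\leq p$. Then
\[
\|(A'r^k)_\Gamma-w^k\|_2\leq\delta_p\|w^k\|_2+\sqrt{1+\delta_p}\;\varepsilon .
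\]
\end{lem}

\begin{proof}
By \eqref{rip}, the symmetric matrix $A_\Gamma'A_\Gamma$ has its eigenvalues in
$[1-\delta_p,1+\delta_p]$. Thus $\|A_\Gamma'A_\Gamma-I\|_2\leq\delta_p$ and
$\|A_\Gamma'\|_2\leq\sqrt{1+\delta_p}$. By \eqref{basic}, once the zero blocks
outside $\Gamma$ are deleted, the vector to be estimated is
$(A_\Gamma'A_\Gamma-I)w^k+A_\Gamma'e$.
\end{proof}

The second lemma is the main step. It makes no assumption on $A$ or $e$.

\begin{lem}\label{far}
Suppose that $s=|T\setminus\Lambda^k|\geq1$ and that the $(k+1)$-th iteration is
performed without success. Then, with $\Gamma=T\cup\Lambda^{k+1}$,
\[
\|w^k\|_2\leq\sqrt{\frac sN+1}\;\|(A'r^k)_\Gamma-w^k\|_2 .
\]
\end{lem}

\begin{proof}
Put $w=w^k$, $c=(A'r^k)_\Gamma$, $U=T\setminus\Lambda^k$ and $a=\|c_U\|_2$.
The $N$ selected blocks of $c$ lie outside $U$. Each is at least as large as
every block in $U$, so its squared norm is at least the average $a^2/s$.
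Therefore $\|c\|_2^2\geq a^2+Na^2/s$.

By \eqref{basic}, $w$ vanishes outside $U\cup\Lambda^k$ and $c$ vanishes on
$\Lambda^k$. Therefore $\langle c,w\rangle=\langle c_U,w\rangle\leq a\|w\|_2$.
These two bounds give
\begin{align*}
\|c-w\|_2^2&\geq\frac{s+N}{s}\,a^2-2a\|w\|_2+\|w\|_2^2\\
&=\frac{s+N}{s}\Bigl(a-\frac{s\|w\|_2}{s+N}\Bigr)^2+\frac{N}{s+N}\|w\|_2^2
\;\geq\;\frac{N}{s+N}\|w\|_2^2. \qedhere
\end{align*}
\end{proof}

\section{Main results}\label{sec3}

\subsection{Noiseless case}

In this subsection $\varepsilon=0$. We start with a single iteration. The case
$k=0$ below is \cite[Theorem 3.1]{CG}, and by \eqref{count2} the case $k\geq1$
contains \cite[Theorem 3.2]{CG}.

\begin{thm}\label{step}
Let the first $k\geq0$ iterations be successful, let $T\not\subseteq\Lambda^k$,
and put $p=K+(N-1)k+N$. If
\[
\delta_p<\frac{1}{\sqrt{\frac{K-k}{N}+1}},
\]
then the $(k+1)$-th iteration is performed and is successful.
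\end{thm}

\begin{proof}
The error $w^k$ agrees with $x$ on $T\setminus\Lambda^k$, so it is nonzero. By
\eqref{count} it is block $p$-sparse, and $k<K$. Since $\delta_p<1$, we have
$r^k=Aw^k\neq0$, and the iteration is performed. If it were unsuccessful, Lemmas
\ref{far} and \ref{near}, together with \eqref{count} and \eqref{count2}, would
give
\[
\|w^k\|_2\leq\sqrt{\tfrac{K-k}{N}+1}\;\delta_p\|w^k\|_2<\|w^k\|_2. \qedhere
\]
\end{proof}

\begin{rem}
In the notation of Lemma \ref{far}, one could estimate the correct and the
incorrect blocks separately, by $\|c_U\|_2\geq(1-\delta_p)\|w\|_2$ and
$\|c_{T^{k+1}}\|_2\leq\delta_p\|w\|_2$. This leads to the older gOMP condition
$\delta_{NK+1}<1/(\sqrt{K/N}+1)$ of \cite{SDC}. The loss comes from allowing the
full deviation $\delta_p\|w\|_2$ on each of two disjoint sets of blocks.
Estimating $\|c-w\|_2$ allows it only once.
\end{rem}

The main theorem of Chen and Ge \cite[Theorem 3.3]{CG} follows by induction.

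\begin{thm}\label{main}
If $A$ satisfies \eqref{cond}, then for every block $K$-sparse $x$ the BOMMP
algorithm applied to $y=Ax$ returns $\hat x=x$ after at most $K$ iterations.
\end{thm}

\begin{proof}
By \eqref{cond} and \eqref{count2}, Theorem \ref{step} applies for
$k=0,1,\ldots$ in turn, as long as $T\not\subseteq\Lambda^k$. By \eqref{count}
we reach $T\subseteq\Lambda^k$ for some $k\leq K$. Now $x$ is admissible in the
least squares problem for $x^k$, so $Aw^k=r^k=0$ and the algorithm stops. Since
$w^k$ is block $NK$-sparse and $\delta_{NK}<1$, we get $w^k=0$.
\end{proof}

We turn to sharpness. The proof of Lemma \ref{far} shows which vector $c$ gives
equality, and it remains to find a matrix with $A'Ax=c$. The examples in
\cite{Mo,CG} have this same correlation vector. Producing it by a Householder
reflection makes the eigenvalues evident. The endpoint $\delta=1/\sqrt{K/N+1}$
of the next theorem is \cite[Theorem 3.4]{CG}.

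\begin{thm}\label{sharp}
Let $K,N\geq1$, $l\geq K+N$ and $1/\sqrt{K/N+1}\leq\delta<1$. For any block
lengths, there are $A\in\R^{n\times n}$ with $\delta_{K+N}=\delta_{NK+1}=\delta$
and a block $K$-sparse $x$ for which the BOMMP algorithm may fail, in the sense
that its first iteration may select no index of $T$.
\end{thm}

\begin{proof}
Choose unit vectors $u_i\in\R^{d_i}$ and define
\[
x[i]=\begin{cases}u_i,& i\leq K,\\ 0,& i>K,\end{cases}
\qquad
c[i]=\begin{cases}\frac{K}{K+N}\,u_i,& i\leq K,\\
\tau u_i,& K<i\leq K+N,\\ 0,& i>K+N.\end{cases}
\]
For $\tau=\frac{K}{K+N}$ we have
\[
\|c-x\|_2^2=\frac{KN^2+NK^2}{(K+N)^2}=\frac{N}{K+N}\|x\|_2^2\leq\delta^2\|x\|_2^2 .
\]
So we can fix $\tau\geq\frac{K}{K+N}$ with $\|c-x\|_2=\|\delta x\|_2$. The vector
$h=\delta x-(c-x)$ is nonzero, as $h[K+1]\neq0$. The reflection
$H=I-2hh'/\|h\|_2^2$ sends $\delta x$ to $c-x$, because these vectors have equal
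length. Let
\[
A=(I+\delta H)^{1/2}.
\]
The eigenvalues of $A'A=I+\delta H$ are $1\pm\delta$, and the eigenvector $h$ is
block $(K+N)$-sparse. Since $K+N\leq NK+1$, this gives
$\delta_{K+N}=\delta_{NK+1}=\delta$. Finally $A'r^0=A'Ax=c$, so the algorithm may
select $T^1=\{K+1,\ldots,K+N\}$.
\end{proof}

\begin{rem}
Failure has the same meaning here as in the proof of \cite[Theorem 3.4]{CG}. For
$N=1$ it rules out recovery within $K$ iterations. For $N\geq2$, neither that
proof nor ours excludes that later iterations make up for the first one. If
$\delta>1/\sqrt{K/N+1}$, then $\tau>\frac{K}{K+N}$ and the first iteration fails
however ties are broken.
\end{rem}

\subsection{Noise case}

The same two lemmas apply when $\varepsilon>0$. It is enough to keep the last
term in Lemma \ref{near}.

\begin{thm}\label{noise}
In the model \eqref{model}, let $\delta=\delta_{NK+1}$ satisfy \eqref{cond}, and
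assume that for every $i\in T$
\begin{equation}\label{min}
\|x[i]\|_2>\max\left\{
\frac{\sqrt{(1+\frac1N)(1+\delta)}\;\varepsilon}{1-\delta\sqrt{\frac KN+1}},\;
\frac{2\varepsilon}{\sqrt{1-\delta}}\right\}.
\end{equation}
Then every iteration of the BOMMP algorithm is successful, and the algorithm
stops exactly when $T\subseteq\Lambda^k$ first holds, which happens for some
$k\leq K$. Moreover,
\begin{equation}\label{out}
\|\hat x-x\|_2\leq\frac{\varepsilon}{\sqrt{1-\delta}},\qquad
T=\Bigl\{i:\|\hat x[i]\|_2>\frac{\varepsilon}{\sqrt{1-\delta}}\Bigr\}.
\end{equation}
\end{thm}

\begin{proof}
Assume that the first $k\geq0$ iterations are successful and that
$s=|T\setminus\Lambda^k|\geq1$, so that $k<K$. Put $\mu=\min_{i\in T}\|x[i]\|_2$.
Since $w^k$ agrees with $x$ on $T\setminus\Lambda^k$, we have
$\|w^k\|_2\geq\sqrt s\,\mu$. By \eqref{basic}, \eqref{count} and \eqref{min},
\[
\|r^k\|_2\geq\sqrt{1-\delta}\,\mu-\varepsilon>\varepsilon,
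\]
so the next iteration is performed. If it were unsuccessful, Lemmas \ref{far} and
\ref{near} with \eqref{count2} would give
\[
\|w^k\|_2\leq\sqrt{\tfrac sN+1}\,
\bigl(\delta\|w^k\|_2+\sqrt{1+\delta}\;\varepsilon\bigr).
\]
Moving the first term to the left, dividing by $\sqrt s$ and using
$1\leq s\leq K$, we would get
\[
\Bigl(1-\delta\sqrt{\tfrac KN+1}\Bigr)\mu
\leq\Bigl(1-\delta\sqrt{\tfrac sN+1}\Bigr)\frac{\|w^k\|_2}{\sqrt s}
\leq\sqrt{\bigl(1+\tfrac1N\bigr)(1+\delta)}\;\varepsilon,
\]
contrary to \eqref{min}. By induction and \eqref{count}, the iterations continue
successfully until $T\subseteq\Lambda^k$ for some $k\leq K$.

For this $k$, \eqref{basic} shows that $r^k$ is orthogonal to $Aw^k$ and that
$e=r^k-Aw^k$. Hence
\[
\|r^k\|_2^2+\|Aw^k\|_2^2=\|e\|_2^2\leq\varepsilon^2 .
\]
So the algorithm stops, and $\|w^k\|_2\leq\varepsilon/\sqrt{1-\delta}$ by
\eqref{rip} and \eqref{count}. The blocks of $\hat x=x-w^k$ outside $T$ therefore
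have norm at most $\varepsilon/\sqrt{1-\delta}$. Those in $T$ have norm greater
than this, by the second term in \eqref{min}. This proves \eqref{out}.
\end{proof}

\begin{rem}
The hypothesis of \cite[Theorem 3.5]{CG} is \eqref{min} with $2K$ in place of
$1+\frac1N$. As $1+\frac1N\leq2K$, Theorem \ref{noise} contains that theorem. For
$N=1$, thresholds without the factor $\sqrt K$ in the numerator were already
known \cite{WZLLT,LW}, and the one in \cite{LW} is smaller than \eqref{min} when
$\delta$ is close to $1/\sqrt{K+1}$.
\end{rem}

\end{document}
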